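\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\e}{{\rm e}}
\renewcommand{\d}{{\rm d}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ep}{\epsilon}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Synaptic efficacy sets a quadratic limit on working memory\\ under bounded fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the neural field model of Krishnan, Poll and Kilpatrick, stronger synapses protect working memory (WM) from noise but make stored items interfere. We determine how much this can be improved when the weight function, the encoding and the readout are all free. Consider a ring of length $2L$, with weights bounded by $\A$ and initial data bounded by $2L\A$. We require recall to withstand every fluctuation of the synaptic input of size at most $\gamma$, and write $G=2L\A/\gamma\geq1$. After a delay of $4\ln G+2$, no network retains more than $13G^2$ bits, even if it uses time-varying activity. Conversely, when $G$ is large and $\gamma$ is at least the firing threshold, a single layer with an even weight function retains a constant multiple of $G^2$ bits forever. Networks with lateral inhibition retain only $O(G)$ bits. In this regime the least recall error for $N$ items is of order $L^2\exp(-\Theta(G^2/N))$. The construction also tolerates the Gaussian multiplicative noise of the original model, with any spatial correlations. There its error is at most $\exp(-c\A^{2/3})$ for large $\A$ when the other parameters are fixed. The matching upper bound on capacity is proved only for worst-case fluctuations, and the constant in the construction is very small.

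\medskip\noindent
{\bf Keywords} working memory, neural field, capacity, synaptic strength, limited resource
\end{abstract}

\section{Introduction}

The precision of working memory (WM) falls as more items are held \citep{ma14}. Slot models attribute this to a fixed number of storage places \citep{luck97}, and resource models to a commodity that is divided among the items \citep{bays08}. Information theory gives the second view a quantitative form, taking as given either a number of bits \citep{sims12} or a collection of diffusing storage channels \citep{koyluoglu17}. A circuit theory should also say how large the resource is, in terms of the synapses that sustain it.

Recurrent network models usually hold each item as a bump of persistent activity \citep{edin09,wei12,almeida15}. \citet{krishnan17} analyzed this mechanism in a neural field whose weight function has a fixed shape and an adjustable strength $\A$. Raising $\A$ slows the diffusion of bumps but widens them, so they merge and repel more often. The recall error they compute is therefore smallest at an intermediate strength. Their estimate of capacity from periodic solutions increases with $\A$, while their noisy simulations retain about 60--70 bumps across the strengths tested. Periodic solutions for more general weight functions were studied by \citet{kolodina17}. These results do not separate the limitations due to synaptic strength from those due to a particular weight function and code. \citet{krishnan17} also ask whether a resource limitation would persist if items were held by time-varying activity.

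Related questions have been studied in networks of finitely many units. \citet{maass98} showed that noisy analog networks have finitely many effective states, with a bound that grows with the number of units. In the other direction, exponentially many robust states can be obtained from expander graphs \citep{chaudhuri19}, or from threshold units that feed back to themselves through a linear relay layer \citep{kafraj26}. States in which every unit is well clear of its threshold have been studied for dense random couplings \citep{treves88,minzer23}. A neural field differs from these networks in two ways. It has infinitely many neurons, so counting them gives no upper bound. It is also translation invariant, so it has no built-in units and its patterns can drift.

We show that the best possible capacity is quadratic in the synaptic strength, if a memory must survive all input fluctuations up to a given size $\gamma$. With $G=2L\A/\gamma\geq1$ and initial data bounded by $2L\A$, every weight function and code retains at most $13G^2$ bits after a logarithmic delay (Theorem~\ref{thm:upper}). For large $G$, and $\gamma$ at least the firing threshold, a single translation-invariant layer attains this order for all time (Theorem~\ref{thm:lower}). Lateral inhibition allows at most linear growth in $\A$, and the weight function of \citet{krishnan17} at most square-root growth (Proposition~\ref{prop:lateral}). We then convert capacity into recall error, and show that the construction survives Gaussian multiplicative noise.

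\section{Neural field model of multi-item working memory}

We use the equation of \citet{krishnan17}, but constrain only the amplitude of its weight function.

\subsection{Model definition}

The synaptic input $u(x,t)$ on the ring $x\in[-L,L)$ evolves by
\begin{equation}
\d u=\left[-u+w*H(u-\theta)\right]\d t+\sqrt{\ep|u|}\,\d Z(x,t),\qquad u(\cdot,0)=u_0. \label{field}
\end{equation}
Here $\theta>0$, $H$ is the Heaviside function with $H(0)=0$, and $*$ is convolution on the ring. The Wiener process $Z$ has spatial correlation function $C(x-y)$, normalized by $C(0)\leq1$, and we use the It\^o interpretation. The set $\{x:u(x,t)>\theta\}$ is the active region.

The weight function is measurable and satisfies $|w|\leq\A$. An example is the choice of \citet{krishnan17},
\begin{equation}
w(x)=\A(1-|x|)\e^{-|x|},\qquad |x|\leq L. \label{wizard}
\end{equation}
As in their study, items are loaded through the initial condition. We allow any Borel function with $|u_0|\leq2L\A$, which is the bound obeyed by the recurrent input.

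It is useful to write $u=v+\xi$, where
\begin{equation}
v(\cdot,t)=\e^{-t}u_0+w*\rho(\cdot,t),\qquad
\rho(x,t)=\int_0^t\e^{-(t-s)}H(u(x,s)-\theta)\,\d s. \label{drive}
\end{equation}
Thus $\rho\in[0,1]$ is the filtered firing rate and $v$ is the filtered recurrent drive. The fluctuation $\xi$ obeys
\begin{equation}
\d\xi=-\xi\,\d t+\sqrt{\ep|u|}\,\d Z,\qquad \xi(\cdot,0)=0. \label{fluct}
\end{equation}

\subsection{Capacity under bounded fluctuations}

If the readout is unrestricted, capacity must be defined with some tolerance. When $\xi=0$, the profile $u(\cdot,T)$ is $\e^{-T}u_0$ plus a continuous function. An ideal observer could then locate every jump of $u_0$ at any delay, even with no synapses at all.

Fix a tolerance $\gamma>0$. A \emph{trajectory} from $u_0$ is a Borel function $u(x,t)$, $t\geq0$, such that
\begin{equation}
|u(x,t)-v(x,t)|\leq\gamma\quad\text{for all }x,t, \label{tol}
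\end{equation}
with $v$ defined from $u$ by Eq.~(\ref{drive}). In other words, we replace Eq.~(\ref{fluct}) by an arbitrary fluctuation of size at most $\gamma$. The relevant dimensionless synaptic strength is
\begin{equation}
G=\frac{2L\A}{\gamma},
\end{equation}
and we assume $G\geq1$ throughout. Trajectories exist from every $u_0$. Indeed $|\partial_tv|\leq2G\gamma$, so one may divide time into steps of length at most $1/(2G)$ and hold $u$ equal to the value of $v$ at the start of each step.

Two initial conditions are \emph{distinguishable at time $T$} if no trajectory from the first has the same profile $u(\cdot,T)$ as a trajectory from the second. The \emph{capacity} $\B(w,T)$ is the base-two logarithm of the largest number of pairwise distinguishable initial conditions. It is the number of bits that can be recalled with certainty, in the spirit of \citet{shannon56}. The definition does not require the stored states to be stationary or to consist of bumps. We return to Gaussian noise in Section~\ref{sec:noise}.

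\section{Upper bounds on network capacity}

\subsection{Arbitrary weight functions}

\begin{theorem}\label{thm:upper}
If $|w|\leq\A$, $G\geq1$ and $T\geq4\ln G+2$, then $\B(w,T)\leq13G^2$.
\end{theorem}

We will use the fluctuations to steer the network onto a reference trajectory that has a short description. The reference is corrected by the perceptron rule, with the potential function of \citet{novikoff62}. Counting by means of such corrections goes back to \citet{littlestone86} and \citet{zhang02}. Zhang's covering bound contains a factor logarithmic in the number of points, which here is infinite. We avoid that factor by correcting only while a sizable fraction of the neurons is predicted badly. The leak in Eq.~(\ref{drive}) removes the remaining error.

\begin{proof}
Divide $u$, $w$ and $\theta$ by $\gamma$, so that $\gamma=1$. Let $\mu$ be the uniform probability measure on the ring, and use the norm and inner product of $L^2(\mu)$. With $k_x=2L\,w(x-\cdot)$ we have
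\[
(w*f)(x)=\langle k_x,f\rangle,\qquad \|k_x\|\leq G.
\]
Set
\[
\tau=\frac1{4G},\qquad t_j=\ln(4G)+j\tau,\qquad j_*=\lceil12G\ln G\rceil .
\]
Then $t_{j_*}\leq4\ln G+2$, and $|\e^{-t}u_0|\leq1/4$ for $t\geq t_0$.

\medskip\noindent{\bf Steering the network.}
Given $u_0$, follow one fixed trajectory until time $t_0$. From then on we maintain an estimate $\hat\rho$ of $\rho$, starting with $\hat\rho\equiv1/2$. Define its error and the set of badly predicted neurons by
\[
\Phi=\|\rho-\hat\rho\|^2,\qquad
B=\{x:|\langle k_x,\rho-\hat\rho\rangle|>1/2\}.
\]
Initially $\Phi\leq1/4$. At each time $t_j$ we carry out the following operations, recomputing $\Phi$ and $B$ after each one.
\begin{enumerate}
\item \emph{Correct.} As long as $\mu(B)>\Phi/4$, choose any $x\in B$. Let $s$ be the sign of $\langle k_x,\rho-\hat\rho\rangle$, and add $s\,k_x/(2G^2)$ to $\hat\rho$.
\item \emph{Hold.} During $[t_j,t_{j+1})$, put $u=w*\hat\rho$ outside $B$ and $u=w*\rho(\cdot,t_j)$ on $B$. At the end of this interval, replace $\hat\rho$ by $\e^{-\tau}\hat\rho+(1-\e^{-\tau})H(w*\hat\rho-\theta)$.
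\end{enumerate}
A correction lowers $\Phi$ by at least
\begin{equation}
\frac1{2G^2}-\frac{G^2}{4G^4}=\frac1{4G^2}, \label{drop}
\end{equation}
so the first operation terminates. During a hold, $|\partial_t\rho|\leq1$ gives
\[
|u-v|\leq\tfrac12+G\tau+\tfrac14=1,
\]
so the procedure defines a trajectory.

During a hold, the true firing rate differs from $H(w*\hat\rho-\theta)$ only on $B$. The difference has norm at most $\sqrt{\mu(B)}\leq\sqrt\Phi/2$. A hold therefore multiplies $\sqrt\Phi$ by at most
\[
\e^{-\tau}+\tfrac12(1-\e^{-\tau})\leq\e^{-\tau/3}.
\]
Thus $\Phi$ never increases, there are at most $G^2$ corrections, and $\sqrt\Phi\leq1/(2G)$ after $j_*$ holds. From then on $B$ is empty by the Cauchy--Schwarz inequality. No further corrections occur, and $u=w*\hat\rho$ everywhere.

Write down the operations up to hold number $j_*$ as a word whose letters are pairs $(x,s)$ or the symbol ``hold.'' Call any word obtainable in this way a \emph{record} of $u_0$. The estimate $\hat\rho$ can be computed from the word alone, so a record determines $u(\cdot,t)$ for all $t\geq t_{j_*}$. Initial conditions that are distinguishable at time $T$ therefore have no record in common.

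\medskip\noindent{\bf Guessing a record.}
Draw independent letters until $j_*$ holds have appeared. Each letter is a hold with probability $1/2$, and is otherwise a uniformly random pair $(x,s)$. Suppose the letters drawn so far begin a record of $u_0$. If a hold is due, the next letter is acceptable with probability $1/2$. If a correction is due, it is acceptable with probability $\mu(B)/4>\Phi/16$.

Records have bounded length. Backward induction on the position in the word therefore shows that the random word is a record of $u_0$ with probability at least
\[
2^{-j_*}\inf\prod_i\frac{\Phi_i}{16}.
\]
The infimum is over records of $u_0$, and $\Phi_i$ is the error just before correction $i$. By Eq.~(\ref{drop}), the intervals $(\Phi_i-1/(4G^2),\Phi_i]$ are disjoint subsets of $(0,1/4]$. Hence
\[
\sum_i\log_2\frac{16}{\Phi_i}\leq4G^2\int_0^{1/4}\log_2\frac{16}{\Phi}\,\d\Phi=(6+\log_2\e)\,G^2 .
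\]
For distinguishable initial conditions these events are disjoint, so their probabilities sum to at most one. Using $\ln G\leq G/\e$, we conclude that
\[
\B(w,T)\leq(6+\log_2\e)G^2+12G\ln G+1\leq13G^2. \qedhere
\]
\end{proof}

A record determines the whole future of the trajectory. The bound therefore also holds for an observer who watches every neuron at all times after $T$. In particular, oscillating or chaotic activity cannot evade it.

\subsection{Lateral inhibition}

The weight functions commonly used in WM models fall well short of this bound. We say that $w$ has \emph{lateral inhibition shape} if it is even, nonincreasing on some interval $[0,x_0]$, and nondecreasing on $[x_0,L]$.

\begin{proposition}\label{prop:lateral}
Let $G\geq1$ and $T\geq\ln(2G)$. If $|w|\leq\A$ and $w$ has lateral inhibition shape, then $\B(w,T)=O(G)$. For Eq.~(\ref{wizard}),
\[
\B(w,T)=O\big(L\sqrt{\A/\gamma}+\ln(2G)\big).
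\]
The implied constants are absolute.
\end{proposition}

\begin{proof}
Suppose a finite family of functions approximates every $w*\rho$, $0\leq\rho\leq1$, uniformly to within $\gamma/2$. Since $|\e^{-T}u_0|\leq\gamma/2$, every $u_0$ has a trajectory whose profile at time $T$ lies in this family. The size of the family then bounds $2^{\B}$.

We use the standard family of \citet{kolmogorov59}. Sample $w*\rho$ on a uniform grid, round the samples to multiples of $\gamma/2$, and interpolate linearly. Each of the first two samples has $O(G)$ possible rounded values.

A weight function of lateral inhibition shape has total variation at most $8\A$, so $w*\rho$ is $8\A$-Lipschitz. A grid spacing of at most $\gamma/(16\A)$ gives error at most $\gamma/2$. Consecutive rounded values differ by at most $\gamma$, which leaves at most five choices at each of $O(G)$ grid points.

For Eq.~(\ref{wizard}), $w$ is continuous on the ring and $w'$ has total variation at most $13\A$. Hence $(w*\rho)'$ is $13\A$-Lipschitz. A spacing of at most $\sqrt{\gamma/(13\A)}$ gives error at most $\gamma/8+\gamma/4$. Second differences of the rounded values are at most $2\gamma$ in size, which leaves at most nine choices at each further grid point.
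\end{proof}

\section{A network with quadratic capacity}

We now show that Theorem~\ref{thm:upper} is sharp up to a constant, using one layer and symmetric, translation-invariant connections.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,G_0>0$ with the following property. If $\gamma\geq\theta$ and $G\geq G_0$, there is a smooth even weight function with $|w|\leq\A$ such that
\[
\B(w,T)\geq c_0G^2\quad\text{for every }T\geq0.
\]
The memories can be identified from the active region alone.
\end{theorem}

If $\gamma<\theta$, the theorem can be applied with the larger tolerance $\theta$. For any fixed $L$, $\theta$ and $\gamma$, the best capacity at delays $T\geq4\ln G+2$ is therefore of order $\A^2$ as $\A\to\infty$.

We first build a network of binary units, with weights of order $n^{-1/2}$, that holds $n$ bits with a fixed margin. We then design a field in which each active unit is a bump with steep edges. Finally, we show that the bumps drift together and keep their shape. Throughout this section we scale so that $\gamma=1$ and $0<\theta\leq1$. Every constant implied by $O(\cdot)$ is absolute. In particular, it does not depend on the parameters $K,\kappa,\eta,R$ introduced below.

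\subsection{Stored patterns}

Let $n\geq32$ be a power of two. Units are labelled $(a,i)$, with a type $a\in\{1,\dots,99\}$ and a cell $i\in\mathbb Z/n\mathbb Z$. Types $1,2,3$ are called \emph{pilots}, and the other 96 are \emph{data} types. Given weights $J_{ab}(j)$, a pattern $\sigma\in\{0,1\}^{99n}$ produces the inputs
\[
h_{a,i}=\sum_{b,j}J_{ab}(i-j)\,\sigma_{b,j}.
\]

\begin{lemma}\label{lem:patterns}
There are weights with $J_{ab}(j)=J_{ba}(-j)$, $J_{aa}=0$ and $J_{ab}(j)=O(n^{-1/2})$, and a set of at least $n2^n$ patterns, closed under cyclic shifts of the cells, with the following properties.
\begin{enumerate}
\item[(i)] Pilot units have $\sigma_{a,i}=1$ and $h_{a,i}=O(1)$.
\item[(ii)] Data units have $10\leq|h_{a,i}|\leq950$ and $\sigma_{a,i}=H(h_{a,i})$.
\item[(iii)] Distinct patterns differ in at least $\sqrt{n/2}$ units.
\end{enumerate}
\end{lemma}

\begin{proof}
The Rudin--Shapiro polynomials \citep{rudin59} are generated from $f_0=g_0=1$ by $f_{k+1}=f_k+z^{2^k}g_k$ and $g_{k+1}=f_k-z^{2^k}g_k$. For $n=2^k$, each of $f_k,g_k$ has $n$ coefficients $\pm1$. The parallelogram law gives $|f_k|^2+|g_k|^2=2n$ on $|z|=1$. The corresponding $n\times n$ circulant matrices $Q_1,Q_2$ thus satisfy $Q_1Q_1^\top+Q_2Q_2^\top=2nI$. Define
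\[
U=\frac1{\sqrt{2n}}\begin{pmatrix}Q_1&Q_2\\-Q_2^\top&Q_1^\top\end{pmatrix},\qquad
S=\begin{pmatrix}0&U\\U^\top&0\end{pmatrix}.
\]
Circulant matrices commute, so $U$ is orthogonal. Hence $S$ is symmetric with eigenvalues $\pm1$, each of multiplicity $2n$. It is a $4\times4$ array of circulant blocks, and its diagonal blocks vanish. Its entries are at most $(2n)^{-1/2}$ in size. The rows in block row $k$ have a common sum $\beta_k$, with $|\beta_k|\leq2$.

We look for integer vectors $z\in\mathbb Z^{4n}$ that are almost fixed by $S$:
\begin{equation}
\|z\|_\infty\leq12,\qquad \|Sz-z\|_\infty\leq\tfrac14. \label{almost}
\end{equation}
We count them by cube slicing, as in the proof of Siegel's lemma by \citet{bombieri83}. The theorem of \citet{vaaler79} states that every section of a cube $[-\frac12,\frac12]^d$ by a linear subspace has volume at least one, measured in that subspace.

Let $D$ be the $8n\times4n$ matrix obtained by stacking $I/12$ on $4(S-I)$. The eigenvalues of $D^\top D$ are $1/144$ and $64+1/144$, each of multiplicity $2n$. Applying Vaaler's theorem to the range of $D$ gives
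\[
\operatorname{vol}\{z\in\mathbb R^{4n}:\|Dz\|_\infty\leq\tfrac12\}\geq\det(D^\top D)^{-1/2}
=\Big(\frac{144}{64+1/144}\Big)^n\geq2.24^n\geq n2^n .
\]
By averaging over translations, some translate of this set contains at least $n2^n$ integer points. Subtracting one of these points from all of them gives at least $n2^n$ solutions of Eq.~(\ref{almost}). The set of all solutions is invariant under cyclic shifts.

Index the coordinates of $z$ by $(k,i)$ with $1\leq k\leq4$. Label the data types by pairs $(k,l)$ with $l\in\{\pm\frac12,\pm\frac32,\dots,\pm\frac{23}2\}$. To each solution $z$ associate the pattern with all pilots active and
\[
\sigma_{(k,l),i}=H(z_{k,i}-l),\qquad\text{so that}\qquad\sum_l\sigma_{(k,l),i}=z_{k,i}+12.
\]
Set
\[
J_{(k,l),(k',l')}(i-j)=40\,S_{(k,i),(k',j)},\qquad
J_{(k,l),1}(j)=J_{1,(k,l)}(j)=-\frac{40(l+12\beta_k)}{n},
\]
and let all other weights vanish. Property (i) is immediate. We also have
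\[
h_{(k,l),i}=40\left[(Sz)_{k,i}-l\right].
\]
Since $\frac12\leq|z_{k,i}-l|\leq\frac{47}2$, Eq.~(\ref{almost}) gives (ii). If two patterns differ at a data unit, its inputs differ by at least 20. A change at one data unit alters that input by at most $40/\sqrt{2n}$, which proves (iii).
\end{proof}

We fix $2^n$ of these patterns, no two of which are cyclic shifts of each other, and call them the \emph{codewords}.

\subsection{Weight function}

Put $s_a=10\cdot4^a$ and $P=10\cdot4^{101}$. Uniqueness of base-four expansions gives the following property.
\begin{itemize}
\item[(S)] If $\{a,b,c\}\neq\{a',b',c'\}$ as multisets, then $s_a+s_b+s_c$ and $s_{a'}+s_{b'}+s_{c'}$ are at distance at least 40 modulo $P$. The same holds for sums of one or two terms.
\end{itemize}
Let $\kappa\leq1$ be a small positive constant and $R$ a large one, to be fixed in Section~\ref{sec:interface}. Set
\[
\alpha=\frac{G}{300P},
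\]
and let $n$ be the largest power of two with $R\sqrt n\leq\alpha$. Then
\begin{equation}
n\geq\frac{\alpha^2}{2R^2}=c_0G^2,\qquad c_0:=\frac1{2(300PR)^2}, \label{nsize}
\end{equation}
and we choose $G_0$ so that $n\geq32$.

Rescale the ring to have length $nP$, and place unit $(a,i)$ at the \emph{site} $x_{a,i}=iP+s_a$. We take $w(x)=\frac P{2L}\,\omega(nPx/2L)$. In the new coordinate, a firing rate $r$ then produces the input $\frac1n\,\omega*r$.

A \emph{window} is an interval of half-width 3 centered at a point $jP+s_a-s_b$. By (S), windows are disjoint, except that all pairs with $a=b$ share the windows centered at $jP$. On the windows define
\begin{equation}
\omega(jP+s_a-s_b+y)=nJ_{ab}(j)+\psi_{ab}(y),\qquad |y|\leq3, \label{kernel}
\end{equation}
where
\[
\psi_{ab}(y)=\begin{cases}
\alpha\sgn(\frac12-|y|)&\text{if $a$ and $b$ are distinct pilots},\\
-\kappa\alpha H(|y|-1)&\text{if one of $a,b$ is pilot 1 and the other is a data type},\\
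0&\text{otherwise}.
\end{cases}
\]
This is consistent because $J_{aa}=\psi_{aa}=0$. Outside the windows put $\omega=-300\alpha$. The function $\omega$ is even. For large $R$ we have $|\omega|\leq2\alpha$ on the windows, so $|\omega|\leq G/P$ everywhere, which means $|w|\leq\A$.

With these weights, the pilots sustain one another, and pilot 1 confines the data bumps to their sites. The weak couplings $J$ decide which data bumps are present. The remaining inhibition silences the rest of the ring.

For a codeword $\sigma$ define
\[
E_\sigma=\bigcup_{\sigma_{a,i}=1}\left[x_{a,i}-\tfrac12,\,x_{a,i}+\tfrac12\right],\qquad
V_\sigma=\frac1n\,\omega*\mathbf 1_{E_\sigma}.
\]
We store $\sigma$ by choosing $u_0=V_\sigma$, which is allowed because $|V_\sigma|\leq G$. The set $E_\sigma$ has at most $99n$ components, so $V_\sigma$ is $O(\alpha)$-Lipschitz.

\begin{lemma}\label{lem:profile}
Write $\chi(y)=\max(|y|-\frac12,0)$. For $|y|\leq\frac32$, data types $a$ and pilots $p$,
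\begin{align}
V_\sigma(x_{a,i}+y)&=h_{a,i}-\kappa\alpha\chi(y), \label{Vdata}\\
V_\sigma(x_{p,i}+y)&=h_{p,i}+2\alpha\max(1-2|y|,-1)-\kappa\alpha F_p\,\chi(y). \label{Vpilot}
\end{align}
Here $F_2=F_3=0$, and $F_1\leq96$ is the number of active data units divided by $n$. If $R$ is large in terms of $\kappa$, then $V_\sigma\leq-\kappa\alpha/2$ at all points at distance at least $\frac32$ from every site.
\end{lemma}

\begin{proof}
For $|y|\leq\frac32$, each interval of $E_\sigma$ acts through a single window. Integrating Eq.~(\ref{kernel}) gives both formulas.

Next let $x=x_{a,i}+y$ with $\frac32\leq|y|\leq4$, where $a$ is any type. For $z\in E_\sigma$, the point $x-z$ lies outside the windows or at distance at least one from the center of its window. Hence $\omega(x-z)\leq O(\sqrt n)$. Moreover $\omega(x-z)\leq-\kappa\alpha+O(\sqrt n)$ for almost every $z$ in the intervals of one pilot type. This is pilot 1 if $a$ is a data type, and any other pilot if $a$ is a pilot. Therefore $V_\sigma(x)\leq-\kappa\alpha+O(\alpha/R)\leq-\kappa\alpha/2$.

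Finally let $x$ be at distance more than 4 from every site. Suppose each pilot type $p$ has a point $z$ in one of its intervals with $x-z$ in a window. Then, modulo $P$, the point $x$ is within $\frac72$ of $s_p+s_{a_p}-s_{b_p}$ for some types $a_p,b_p$. Since $x$ is far from the sites, $b_p\neq p$. Write $\mathbf e_a$ for the standard basis of $\mathbb Z^{99}$. By (S), the vector $\mathbf e_p+\mathbf e_{a_p}-\mathbf e_{b_p}$ is the same for $p=1,2,3$. It thus has three positive entries, which is impossible for a vector of this form.

Some pilot type therefore acts on $x$ entirely through the weight $-300\alpha$. It follows that $V_\sigma(x)\leq-300\alpha+99\cdot2\alpha\leq-\alpha$.
\end{proof}

\subsection{Interface dynamics}\label{sec:interface}

Fluctuations can move the whole pattern arbitrarily far, so we must control it in a moving frame. We track the edges of the bumps, following the approach of \citet{amari77} and \citet{krishnan17}. The pilot weights were chosen to make the input from other pilots exactly linear near each edge. The pilot positions then obey an averaging equation like that for coupled layers in \citet{kilpatrick13}.

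To cover multiplicative noise later, we allow larger fluctuations than Eq.~(\ref{tol}) does. Define
\begin{equation}
\tilde v(x,t)=\max_{0\leq s\leq t}\e^{-(t-s)/4}|v(x,s)|. \label{vtilde}
\end{equation}

\begin{proposition}\label{prop:persist}
There are absolute constants $\kappa$, $R$ and $\eta\in(0,\frac14]$ for which the following holds. Let $u$ be a Borel function, and define $v$ by Eq.~(\ref{drive}) with $u_0=V_\sigma$. Suppose that
\begin{equation}
|u-v|\leq1+\eta\tilde v\quad\text{for }0\leq t\leq T \label{weaktol}
\end{equation}
outside a set $X$ that occupies a fraction at most $1/G$ of the ring. Then at each $t\leq T$ the active region differs from some translate of $E_\sigma$ in a set of measure less than $\sqrt{n/8}$, in the rescaled coordinate. This remains true if the weight function in Eq.~(\ref{drive}) is changed by at most $1$ in $L^1(-L,L)$.
\end{proposition}

\begin{proof}
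Put $r=H(u-\theta)$ outside $X$ and $r=H(v)$ on $X$. By Eq.~(\ref{weaktol}),
\begin{equation}
r=H(v)\quad\text{wherever }|v|>2+\eta\tilde v. \label{rule0}
\end{equation}
Changing the rate on $X$ alters each input by at most one, and so does the permitted change of $w$. Extend $r$ to negative times by $r=\mathbf 1_{E_\sigma}$. Then
\begin{equation}
v(x,t)=\int_{-\infty}^t\e^{-(t-s)}I(x,s)\,\d s+\zeta(x,t),\qquad
I=\frac1n\,\omega*r,\qquad |\zeta|\leq2. \label{vint}
\end{equation}

We use a constant $K\geq1$ and set $K'=1000/\kappa$. The constants will be chosen in the order $K,\kappa,\eta,R$, always with $K\leq K'\leq R$. Since $\alpha\geq R$, the last choice also makes $\alpha$ as large as needed.

\medskip\noindent{\bf Moving frame.}
For each pilot $p$ define
\[
m_p(c,t)=c+\frac1{2n}\sum_i\int_{-1}^1\sgn(y)\,r(x_{p,i}+c+y,t)\,\d y.
\]
This measures the mean displacement of the bumps of type $p$, provided $c$ is a good first guess. It is uniformly Lipschitz in $c$, and $|m_p-c|\leq\frac12$. There is therefore a unique absolutely continuous solution of
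\begin{equation}
\dot\Delta_p=-\Delta_p+\frac12\sum_{q\neq p}c_q,\qquad
c_q(t)=m_q(\Delta(t),t),\qquad
\Delta=\frac{\Delta_1+\Delta_2+\Delta_3}3, \label{frame}
\end{equation}
with $\Delta_p(0)=0$, where $p$ and $q$ range over the pilots. Set $\Delta_p=c_p=0$ at negative times. Then
\begin{equation}
\Delta_p(t)=\int_{-\infty}^t\e^{-(t-s)}\frac12\sum_{q\neq p}c_q(s)\,\d s,\qquad
\dot\Delta=\frac13\sum_q(c_q-\Delta),\qquad |\dot\Delta|\leq\frac12. \label{frameint}
\end{equation}

Call a time $s$ \emph{regular} if $r(\cdot,s)$ is the indicator of $E_\sigma+\Delta(s)$, except within distance $K/\alpha$ of the endpoints of its pilot intervals and within $K'/\alpha$ of the endpoints of its data intervals. All negative times are regular. Suppose all times before some $t_*\in[0,T]$ are regular. We will show that every
\begin{equation}
t\in[0,\min(T,t_*+\alpha^{-2})] \label{range}
\end{equation}
is regular. By induction, this proves that all times up to $T$ are regular.

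Fix $t$ in this range. At regular times $|c_q-\Delta|\leq K/\alpha$, so Eq.~(\ref{frameint}) gives
\begin{equation}
|\Delta(t)-\Delta(s)|\leq K(1+t-s)/\alpha\quad\text{for }s\leq t. \label{slow}
\end{equation}
Call $s\leq t$ \emph{recent} if $s<t_*$ and $t-s\leq\sqrt\alpha$. The integral of $\e^{-(t-s)}(1+t-s)$ over the other times $s\leq t$ is $O(\alpha^{-2})$. In particular, Eq.~(\ref{frameint}) gives
\begin{equation}
|\Delta_p(t)-\Delta(t)|=O(K/\alpha). \label{rough}
\end{equation}
The input $I(x,s)$, and each approximation to it used below, is $O(\alpha(1+t-s))$ for all $s\leq t$. It is thus enough to justify each approximation at recent times. The other times add an error $O(1/\alpha)$ in Eq.~(\ref{vint}).

For large $R$, Eq.~(\ref{slow}) has two consequences at recent times $s$. Every point where $r(\cdot,s)=1$ is within $0.6$ of a shifted site $x_{b,j}+\Delta(t)$. Also, $r(\cdot,s)=1$ within $0.4$ of each shifted pilot site.

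\medskip\noindent{\bf Coarse estimate.}
At recent times, $r(\cdot,s)$ differs from the indicator of $E_\sigma+\Delta(t)$ on a set of measure $O(nK'(1+t-s)/\alpha)$. Since $\omega=O(\alpha)$,
\begin{equation}
v(x,t)=V_\sigma(x-\Delta(t))+O(K')\quad\text{for all }x. \label{coarse}
\end{equation}
This holds throughout the range in Eq.~(\ref{range}). Combining it with Eq.~(\ref{slow}) and the Lipschitz bound on $V_\sigma$, we find
\[
|v(x,s)|\leq|v(x,t)|+O(K'(1+t-s))\quad\text{for }0\leq s\leq t.
\]
Hence $\tilde v\leq|v|+O(K')$ at time $t$. Choose $\eta\leq\frac14$ so small that $\eta\tilde v\leq|v|/4+1$. Then Eq.~(\ref{rule0}) gives
\begin{equation}
r(x,t)=H(v(x,t))\quad\text{wherever }|v(x,t)|>4. \label{rule}
\end{equation}

For large $R$, Eq.~(\ref{coarse}) and Lemma~\ref{lem:profile} now determine $r(\cdot,t)$ on most of the ring. It vanishes at all points at distance at least $\frac32$ from every shifted site. Near a shifted pilot site, it equals one up to distance $\frac14$ and vanishes between distances $\frac34$ and $\frac32$.

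\medskip\noindent{\bf Data bumps.}
Let $x=x_{a,i}+\Delta(t)+y$, where $a$ is a data type and $|y|\leq\frac32$. At recent times all input to $x$ arrives through windows. The active set near site $(b,j)$ has measure $\sigma_{b,j}+O(K'/\alpha)$, and $\sum_{b,j}|J_{ab}(j)|=O(\sqrt n)$. The first term of Eq.~(\ref{kernel}) therefore contributes
\begin{equation}
h_{a,i}+O(K'/R) \label{weak}
\end{equation}
to $I(x,s)$. The second term involves only pilot 1, and contributes $-\kappa\alpha\chi(y)+O(\kappa K(1+t-s))$. Thus
\[
|v(x,t)-h_{a,i}+\kappa\alpha\chi(y)|\leq2+O(\kappa K)+O(K'/R)\leq4,
\]
provided $\kappa$ is small in terms of $K$, and $R$ is large.

Now apply Lemma~\ref{lem:patterns}(ii). If $\sigma_{a,i}=0$, then $v\leq-6$ for all these $y$. If $\sigma_{a,i}=1$, then $v\geq6$ for $|y|\leq\frac12$, while $v\leq954-\kappa K'<-4$ for $|y|\geq\frac12+K'/\alpha$. By Eq.~(\ref{rule}), the data bumps satisfy the regularity condition at time $t$.

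\medskip\noindent{\bf Pilot bumps.}
Let $x=x_{p,i}+\Delta(t)+y$ with $\frac14\leq y\leq\frac34$. Let $s$ be recent, and let $q\neq p$ be another pilot. An active point $x_{q,j}+\Delta(t)+z$ of that pilot has $|z|\leq0.6$, so
\[
\sgn(\tfrac12-|y-z|)=\sgn\big(z-(y-\tfrac12)\big).
\]
The contribution of $\psi_{pq}$ to $I(x,s)$ is therefore $2\alpha[m_q(c,s)-c]$, evaluated at $c=\Delta(t)+y-\frac12$.

For $|c-\Delta(t)|\leq\frac14$, the rate $r(\cdot,s)$ equals one at $x_{q,j}+c$ and zero at $x_{q,j}+c\pm1$. It follows that $\partial_cm_q(c,s)=0$ on this interval, which contains $\Delta(s)$. Hence $m_q(c,s)=c_q(s)$ there, and the contribution is exactly
\[
2\alpha\left[c_q(s)-\Delta(t)-y+\tfrac12\right].
\]
Sum over $q\neq p$ and integrate in time using Eq.~(\ref{frameint}). The result is $4\alpha(\frac12-y')$, where $y'=y+\Delta(t)-\Delta_p(t)$. The same calculation for $-\frac34\leq y\leq-\frac14$ gives $4\alpha(\frac12+y')$. By Eq.~(\ref{rough}), $y'$ has the same sign as $y$.

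The weak couplings contribute $O(1)$, by the argument for Eq.~(\ref{weak}) and Lemma~\ref{lem:patterns}(i). The data bumps act through $\psi$ to contribute $-\kappa\alpha F_p\chi(y)+O(\kappa K')$ after integration. Replacing $\chi(y)$ by $\chi(y')$ costs $O(\kappa K)$. Since $\kappa K\leq\kappa K'=1000$, we obtain
\begin{equation}
v(x,t)=4\alpha\left(\tfrac12-|y'|\right)-\kappa\alpha F_p\,\chi(y')+O(1). \label{edge}
\end{equation}
The error here does not depend on $K$, which is what allows the induction to close.

The middle term of Eq.~(\ref{edge}) vanishes for $|y'|\leq\frac12$ and is nonpositive otherwise. By Eq.~(\ref{rule}), there is an absolute constant $K_0\geq1$ such that each bump of type $p$ agrees with $x_{p,i}+\Delta_p(t)+[-\frac12,\frac12]$, except within $K_0/\alpha$ of its endpoints. Consequently $|c_p-\Delta_p|\leq K_0/\alpha$ throughout the range in Eq.~(\ref{range}). From Eq.~(\ref{frame}),
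\[
\frac{\d}{\d t}(\Delta_p-\Delta_q)=-\frac32(\Delta_p-\Delta_q)+\frac12\left[(c_q-\Delta_q)-(c_p-\Delta_p)\right].
\]
Thus $|\Delta_p-\Delta_q|\leq K_0/\alpha$, and so $|\Delta_p-\Delta|\leq K_0/\alpha$. With $K=2K_0$, the time $t$ is regular. This completes the induction.

Finally, $X$ has measure at most $nP/G=n/(300\alpha)$. At a regular time the active region therefore differs from $E_\sigma+\Delta(t)$ in measure $O(nK'/\alpha)=O(K'\sqrt n/R)$. This is less than $\sqrt{n/8}$ for large $R$.
\end{proof}

\subsection{Network capacity}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Smooth $w$ by convolution with a narrow even probability density. This preserves evenness and the bound $|w|\leq\A$, and changes $w$ by less than one in $L^1$. Proposition~\ref{prop:persist} then applies to every trajectory from $V_\sigma$, with $X$ empty.

We claim that, for distinct codewords $\sigma,\sigma'$ and every $c$, the sets $E_\sigma+c$ and $E_{\sigma'}$ differ in measure at least $\sqrt{n/2}$. Suppose first that $c$ is within 2 of a multiple of $P$. Each unit at which $\sigma'$ differs from the corresponding cyclic shift of $\sigma$ then contributes an interval of length one, and Lemma~\ref{lem:patterns}(iii) applies.

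For any other $c$, suppose that shifted intervals of both pilot 1 and pilot 2 meet $E_{\sigma'}$. Then for $p=1,2$, the number $c$ is within 1 of $s_{a_p}-s_p$ modulo $P$, for some $a_p\neq p$. Property (S) gives $\{a_1,2\}=\{a_2,1\}$, which contradicts $a_1\neq1$. So at least $n$ shifted pilot intervals miss $E_{\sigma'}$, and the claim follows.

By the triangle inequality, $\sigma$ is the only codeword with a translate of $E_\sigma$ closer than $\sqrt{n/8}$ to the active region. Hence $\B(w,T)\geq n\geq c_0G^2$, by Eq.~(\ref{nsize}).
\end{proof}

\section{Performance}

We now consider the recall task of \citet{krishnan17}, in which $N$ angles $\phi=(\phi_1,\dots,\phi_N)$ are drawn independently and uniformly from the ring. A \emph{code} assigns an initial condition to each $\phi$, and an estimate $\hat\phi$ to each profile at time $T$. The error on a trial is
\begin{equation}
\frac1N\sum_{j=1}^N|\hat\phi_j-\phi_j|_L^2, \label{error}
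\end{equation}
where $|\cdot|_L$ is distance on the ring. This is the mean squared error (MSE) for a randomly probed item. We return to the original units.

\subsection{Bounded fluctuations}

For each $\phi$, take the supremum of Eq.~(\ref{error}) over trajectories. Average over $\phi$, using the upper integral if necessary. Let ${\rm MSE}_*(w)$ be the infimum of the result over all codes. A standard packing argument shows that capacity determines this quantity up to a constant.

\begin{corollary}\label{cor:mse}
Let $|w|\leq\A$, $G\geq1$ and $T\geq4\ln G+2$. For every $N\geq1$,
\begin{equation}
\frac{L^2}{137}\,4^{-\B(w,T)/N}\leq{\rm MSE}_*(w)\leq\frac{4L^2}3\,4^{-\B(w,T)/N}. \label{msecap}
\end{equation}
If also $\gamma\geq\theta$ and $G\geq G_0$, then
\begin{equation}
\frac{L^2}{137}\,4^{-13G^2/N}\leq\inf_{|w|\leq\A}{\rm MSE}_*(w)\leq\frac{4L^2}3\,4^{-c_0G^2/N}. \label{law}
\end{equation}
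\end{corollary}

\begin{proof}
For the upper bound, divide the ring into $q=\lfloor2^{\B/N}\rfloor\geq2^{\B/N}/2$ equal arcs. Store the arc of each item and report its midpoint. The MSE is $L^2/(3q^2)$.

For the lower bound, suppose a code has MSE less than $\mathcal E$. On a set of vectors $\phi$ of probability at least $1/2$, its worst-case error is at most $2\mathcal E$. Two such vectors at Euclidean distance more than $\sqrt{8N\mathcal E}$ on the torus have distinguishable initial conditions. A maximal separated subset thus has at most $2^{\B}$ points, and balls of that radius around them cover the set. Each ball has volume at most $(16\pi\e\,\mathcal E)^{N/2}$, so
\[
\tfrac12(2L)^N\leq2^{\B}(16\pi\e\,\mathcal E)^{N/2}.
\]
Since $16\pi\e<137$, this gives Eq.~(\ref{msecap}). Eq.~(\ref{law}) follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

\subsection{Multiplicative noise}\label{sec:noise}

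The noise in Eq.~(\ref{field}) is unbounded and grows with $|u|$, so it does not satisfy Eq.~(\ref{tol}). It does satisfy Eq.~(\ref{weaktol}) with high probability. By a solution we mean a jointly measurable adapted field, continuous in time, that satisfies Eq.~(\ref{field}) almost surely at each $x$. Our estimates hold for every solution. We do not address existence or uniqueness for the discontinuous firing rate.

\begin{theorem}\label{thm:noise}
Let $\gamma\geq\theta$, $G\geq G_0$ and $\ep>0$. Take the weight function and initial conditions of Theorem~\ref{thm:lower}. For any correlation function with $C(0)\leq1$ and any solution of Eq.~(\ref{field}), the stored codeword is recovered from the active region at time $T$ with probability at least
\[
1-2G(1+T)\,\e^{-\eta\gamma/(2\ep)},
\]
where $\eta$ is the absolute constant of Proposition~\ref{prop:persist}. Consequently there is a code whose error, averaged over items and noise, satisfies
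\begin{equation}
{\rm MSE}\leq\frac{4L^2}3\,4^{-c_0G^2/N}+2L^2G(1+T)\,\e^{-\eta\gamma/(2\ep)}. \label{msenoise}
\end{equation}
\end{theorem}

\begin{proof}
Fix $x$, and put $Y=\xi-\eta\tilde v$ and $\lambda=\eta/(2\ep)$. By Eq.~(\ref{vtilde}), $\e^{t/4}\tilde v$ is continuous and nondecreasing, so $\d\tilde v\geq-\tilde v\,\d t/4$. Also $|u|\leq\tilde v+|\xi|$. By It\^o's formula and Eq.~(\ref{fluct}), the drift of $\e^{\lambda Y}$ is at most
\[
\lambda\e^{\lambda Y}\left[-\xi+\frac\eta2\tilde v+\frac\eta4|\xi|\right]\d t.
\]
If $\xi\geq0$, the bracket is at most $-Y/2$. If $\xi<0$, then $Y<0$ and the bracket is at most $\frac54|Y|$. The drift rate is therefore nonpositive when $Y\geq0$, and at most $\frac54\lambda|Y|\e^{-\lambda|Y|}<1$ when $Y<0$.

It follows that $\e^{\lambda Y}+T-t$ is a nonnegative local supermartingale on $[0,T]$, and hence a supermartingale. Since $Y(0)\leq0$, the maximal inequality gives
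\[
\mathbb P\Big(\max_{t\leq T}Y\geq\gamma\Big)\leq(1+T)\e^{-\lambda\gamma}.
\]
The same holds with $-\xi$ in place of $\xi$.

Let $X$ be the set of $x$ at which $|\xi|>\gamma+\eta\tilde v$ at some time $t\leq T$. By Fubini's theorem and Markov's inequality, $X$ occupies more than a fraction $1/G$ of the ring with probability at most $2G(1+T)\e^{-\lambda\gamma}$. Outside this event, Proposition~\ref{prop:persist} applies and the codeword is recovered. To obtain Eq.~(\ref{msenoise}), encode the items as in Corollary~\ref{cor:mse} and note that the error never exceeds $L^2$.
\end{proof}

In Theorem~\ref{thm:noise}, $\gamma$ is a design parameter. Fix $L$, $\theta$, $\ep$ and $T$, and let $\A\to\infty$. If $\gamma$ is a large multiple of $\ln\A$, the network holds a number of bits of order $\A^2/\ln^2\A$ with probability tending to one. If $N$ is also fixed and $\gamma=\A^{2/3}$, then
\[
{\rm MSE}\leq\exp(-c\,\A^{2/3})
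\]
for all large $\A$, with $c>0$ depending on the fixed parameters. So when the weight function and code can be redesigned, recall error need not rise again at large synaptic strength.

For codes that mark items by raised activity at their own locations, the quadratic scale also appears as a limit directly in Eq.~(\ref{field}). The calculation is the usual Rademacher bound for linear classes \citep{bartlett02}.

\begin{proposition}\label{prop:place}
Let $|w|\leq\A$, and let $u_0$ depend on the items in any way with $|u_0|\leq u_{\max}$. For each $\phi$, let $\bar u(x)$ be the mean of $u(x,T)$ over the noise for a solution of Eq.~(\ref{field}), assumed to depend measurably on $(x,\phi)$. Then
\[
\mathbb E_\phi\Big[\frac1N\sum_{j=1}^N\bar u(\phi_j)-\frac1{2L}\int_{-L}^L\bar u(x)\,\d x\Big]\leq\frac{L\A}{\sqrt N}+2u_{\max}\e^{-T}.
\]
\end{proposition}

\begin{proof}
Since $v$ is bounded, Eq.~(\ref{fluct}) shows that $\xi$ has bounded second moment on $[0,T]$ and mean zero. Hence $\bar u=\e^{-T}u_0+w*\bar\rho$ with $0\leq\bar\rho\leq1$. The first term contributes at most $2u_{\max}\e^{-T}$. The second contributes $\int\bar\rho\,g\,\d y\leq\int\max(g,0)\,\d y$, where
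\[
g(y)=\frac1N\sum_jw(\phi_j-y)-\frac1{2L}\int_{-L}^Lw(x)\,\d x .
\]
For each $y$, this variable has mean zero and variance at most $\A^2/N$. Thus $\mathbb E\max(g,0)=\frac12\mathbb E|g|\leq\A/(2\sqrt N)$, and integration over $y$ gives the result.
\end{proof}

Once the initial condition has decayed, the mean input at the stored locations can exceed the spatial average by $\gamma$ only if $N=O(G^2)$.

\section{Extensions to multiple layers}

The proof of Theorem~\ref{thm:upper} uses little of the model's structure. It requires firing rates in $[0,1]$, initial data bounded by $G\gamma$, and recurrent inputs of the form $\langle k_x,r\rangle$ with $\|k_x\|\leq G\gamma$. It therefore applies unchanged to sigmoidal firing rates and to measurable heterogeneous or asymmetric weights $w(x,y)$. It is also enough that the root mean square of the weights onto each neuron be at most $\A$.

In particular, it covers the multilayer model that \citet{krishnan17} introduce for items with several features. Take $\mu$ to be uniform on the union of $M$ rings, with all weights within and between layers bounded by $\A$ and initial data bounded by $2LM\A$. Then $G$ is replaced by $MG$, and
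\[
\B\leq13M^2G^2\quad\text{for }T\geq4\ln(MG)+2.
\]
When $\gamma\geq\theta$ and $MG\geq G_0$, Theorem~\ref{thm:lower} attains this order with a single ring of the same total length. In that regime, dividing a network into layers improves the best capacity by at most a constant factor.

\section{Discussion}

We have determined how the best possible capacity of a neural field scales with synaptic efficacy under worst-case bounded fluctuations. The resource is a number of bits of order $(L\A/\gamma)^2$, and Eq.~(\ref{law}) describes its division among $N$ items. The upper bound covers time-varying activity. For this class of fluctuations, it thus answers the question of \citet{krishnan17} of whether dynamic codes also face a resource limitation.

The results also show how far their network is from the optimum. With the other parameters fixed, their weight function supports at most $O(\A^{1/2})$ bits, any weight function of lateral inhibition shape supports $O(\A)$, and the best weight functions support $\Theta(\A^2)$. The gain comes from sharing recurrent support. An isolated bump must have width at least $\theta/\A$ to excite itself. Our bumps have width of order $\A^{-2}$, and the presence of each data bump is decided by weak inputs from bumps around the whole ring.

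The construction establishes a scaling law and is not a model of a cortical circuit. The constant $c_0$ is extremely small, so we claim no improvement at the parameter values simulated by \citet{krishnan17}. The codewords come from a counting argument, and we give no efficient way to find them or to load items into them. The weight function is also dominated by inhibition, whereas Eq.~(\ref{wizard}) is nearly balanced. It would be interesting to know whether quadratic capacity is possible when items are loaded by simply adding one input per item.

Finally, Theorem~\ref{thm:upper} uses fluctuations that depend on the state of the network. For Gaussian noise we have proved that the quadratic rate is attainable up to logarithms, and that it limits the mean signal at stored locations. We have not proved an upper bound for arbitrary codes in that setting. We expect such a bound to require a limit on the resolution of the readout or on the number of neurons.

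\end{document}
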